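# Minimax Recovery of the Latent Score Distribution in Conformal Prediction for Full Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal prediction for full ranking must be calibrated without seeing the calibration scores, which depend on unknown absolute ranks. Distribution-informed Conformal Ranking (DCR) replaces their empirical distribution by a Negative Hypergeometric mixture. We determine, up to absolute constants, how accurate this replacement is and how accurate any replacement can be. Suppose there are $n$ calibration items and $m\ge n$ test items, and the root mean square rank error of the model is at most $\rho N$, where $N=n+m$. For $(\log n)/n\lesssim\rho\le1$, the minimax Wasserstein error has order

$$N\sqrt{\frac{\rho}{n\log\big(e+1/(n\rho^3)\big)}}.$$

We also give the rate for $m<n$. The worst-case error of DCR has order $N/\sqrt n$ for every $\rho$. It is therefore optimal for coarse models and loses a factor of up to $\sqrt n$ for precise ones. The optimal rate has a phase transition at $\rho=n^{-1/3}$, below which the score distribution can be learned more accurately than the scores themselves.

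## 1 Introduction

A predicted rank is more useful when it comes with a set of plausible true ranks. Conformal prediction (Vovk et al., 2005) builds such sets from quantiles of the calibration scores. In full ranking these scores are hidden, because we know how the calibration items compare with one another but not where the test items fall among them.

Transductive Conformal Prediction for Ranking (TCPR; Fermanian et al., 2025) bounds each hidden score from above. DCR (Liao et al., 2026) instead reconstructs the score distribution from the law of an absolute rank given a relative rank. In their experiments, DCR often nearly matches an oracle that sees the scores. They also note that it stays conservative when the model is precise or the test set is large (their Remark 3.4). Their analysis does not say how much of this gap is caused by the method and how much by the missing ranks.

In this work, we separate the two. We measure a method by the distance between its threshold and the oracle threshold, averaged over all coverage levels. For a method that estimates the score distribution, this is its Wasserstein error. Our starting point is that a rank error is a signed count of inversions. A precise model makes few inversions, so its scores are far less uncertain than the Negative Hypergeometric law suggests.

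Our contributions are the following:

- We prove a lower bound for every method, even one that uses the numerical calibration labels and all test features (Theorem 3.2).
- We construct an estimator that matches this bound, including its logarithmic factor, on both sides of the phase transition and across it (Theorem 3.3).
- We show that a perfect model is the exact worst case for DCR (Proposition 2.2). We also give a tuning-free method with finite-sample coverage whose error is within a factor $O(\log n)$ of the optimum (Theorem 3.6).

## 2 Background

**Full ranking setup.** There are $N=n+m$ items $(X_i,Y_i)$, with $n\ge2$ and $m\ge 1$. The first $n$ form the calibration set. Let $R_i^{c+t}$ be the rank of $Y_i$ among all $N$ labels, and $R_i^c$ its rank among the calibration labels. A model $A$ computes a predicted rank $\widehat R_i$ from $X_i$ and the multiset of all features.

**Assumption 2.1.** The pairs $(X_i,Y_i)_{i\in[N]}$ are exchangeable. Almost surely, the labels are distinct and $(\widehat R_i)_{i\in[N]}$ is a permutation of $[N]$.

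We use the rank residual (RA) score $S_i=|R_i^{c+t}-\widehat R_i|$. A threshold $s$ gives the prediction set $\{r\in[N]:|r-\widehat R_i|\le s\}$. Let $\mathcal P(q)$ be the class of data laws and models that satisfy Assumption 2.1 and $\mathbb E S_1^2\le q^2$. The last condition is a lower bound on the expected Spearman correlation of the model.

We write $\lesssim$ and $\asymp$ for comparisons up to absolute constants. Logarithms are natural.

**The oracle gap.** Let $F_{\rm cal}$ be the empirical distribution function of $S_1,\dots,S_n$. The oracle threshold at level $\alpha$ is $F_{\rm cal}^{-1}(1-\alpha)$. A *method* sees all features, all predicted ranks and $Y_1,\dots,Y_n$, and may randomize. It returns a measurable threshold curve $\hat s:(0,1)\to[0,N]$, with loss

$$\operatorname{Gap}(\hat s)=\int_0^1\big|\hat s(\alpha)-F_{\rm cal}^{-1}(1-\alpha)\big|\,d\alpha .$$

If $\hat s(\alpha)=\widehat F^{-1}(1-\alpha)$ for a distribution function $\widehat F$, then the gap equals the Wasserstein distance $W_1(\widehat F,F_{\rm cal})=\int|\widehat F-F_{\rm cal}|$. With thresholds capped at $N$, the usual conformal correction of the quantile level moves a curve by at most $N/n$ in $L^1$. This does not affect the minimax rate, by (3) in Appendix A.1.

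**Distribution-informed conformal ranking (DCR).** Given $R_i^c$ alone, $R_i^{c+t}$ has a shifted Negative Hypergeometric law (Liao et al., 2026, Proposition 3.1). Let $\widetilde R_i$ be a fresh draw from this law. DCR uses the quantiles of $F_{\rm mix}$, the average over $i\in[n]$ of the distribution functions of $|\widetilde R_i-\widehat R_i|$ given the data. Its Monte Carlo variant, MDCR, uses one draw per item.

These draws ignore what $\widehat R_i$ says about $R_i^{c+t}$. The next proposition, proved in Appendix A.2, gives the resulting error.

**Proposition 2.2 (Worst Case of DCR).** *Let $\min(n,m)\ge6$. Under Assumption 2.1, $\mathbb E\,W_1(F_{\rm mix},F_{\rm cal})$ is maximized by any perfect model, and its maximum $\Gamma_{n,m}$ satisfies*

$$\tfrac1{10}\sqrt{Nm/n}\le\Gamma_{n,m}\le\sqrt{Nm/n}.$$

*The same holds for MDCR.*

A perfect model belongs to every $\mathcal P(q)$. Hence the worst-case error of DCR does not decrease with $q$.

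## 3 Methodology and theoretical analysis

In this section, we find the smallest worst-case gap over $\mathcal P(q)$. Define

$$\sigma=\sqrt{\frac{qm}{n}},\qquad \Lambda=\frac{N\sigma}{q^2},\qquad L=\log(e+\Lambda).$$

For a sufficiently large absolute constant $C_0$, we consider the range

$$\frac{C_0N\log n}{\min(n,m)}\le q\le N. \tag{1}$$

Thus $q$ consecutive ranks contain, on average, at least logarithmically many calibration items and test items.

**Rank errors as signed inversion counts.** From now on, label each item by its predicted rank. Let $\pi(i)$ be the true rank of item $i$, and let $I\subset[N]$ be the calibration set. Put

$$z_{ij}=\mathbf 1\{\pi(j)<\pi(i)\}-\mathbf 1\{j<i\},\qquad D_i=\pi(i)-i=\sum_j z_{ij}.$$

The sign $z_{ij}$ is nonzero exactly when the model misorders $i$ and $j$. It is observed when $i,j\in I$. Let $d_i^\pm=\#\{j:z_{ij}=\pm1\}$ and $d_i=d_i^++d_i^-$. The score of item $i$ is $|D_i|=|d_i^+-d_i^-|$.

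**Proposition 3.1 (Inversion Structure).** *Under Assumption 2.1, $I$ is a uniform $n$-subset of $[N]$, independent of $\pi$. On $\mathcal P(q)$,*

$$\mathbb E\,\frac1N\sum_i d_i^2\le4q^2,\qquad \mathbb E\,\frac1N\sum_i d_i\le2q .$$

The proof is in Appendix A.3. Estimating a sum of about $q$ signs from those that fall in $I$ has standard error about $\sigma$. So $\sigma$ is the natural noise level of one score.

**A lower bound for every method.** Our main theorem limits what can be gained by pooling these noisy scores. It is proved in Appendix A.4.

**Theorem 3.2 (Lower Bound).** *Under (1), every method satisfies*

$$\sup_{\mathcal P(q)}\mathbb E\operatorname{Gap}(\hat s)\gtrsim\frac{\sigma}{\sqrt L}.$$

*This remains true if the supremum is restricted to laws under which every score is at most $q$.*

In the hard instances, the list is cut into blocks. Within a block, hidden items from about $L$ cells overtake a common set of anchor items. Each cell carries a bit that changes the anchors' score by $\delta\asymp\sigma/\sqrt L$. The data reveal a little about each bit, but exponentially little about their parity. The parity decides which of two interleaved lattices contains the anchors' score, so an error of order $\delta$ is unavoidable.

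The model in this construction outputs the values $1,\dots,N$. The value-based (VA) score of Fermanian et al. (2025) then equals the RA score, so the bound applies to it too.

**Inversion deconvolution.** To match the bound, we remove sampling noise in the Fourier domain. If $J$ contains each item independently with probability $p_1$, then, with $\iota=\sqrt{-1}$,

$$\mathbb E\prod_{j\in J}\Big(1+\frac{e^{\iota\omega z_{ij}}-1}{p_1}\Big)=e^{\iota\omega D_i}. \tag{2}$$

The variance of this product grows quickly with $\omega^2d_i$. We therefore use a pilot sample to choose a frequency cutoff for each item.

Let $\chi_D(t)=\mathbf 1\{0\le t<D\}-\mathbf 1\{D\le t<0\}$. Then $\|\chi_D-\chi_{D'}\|_1=|D-D'|$ and $\int\chi_D(t)e^{\iota\omega t}dt=(e^{\iota\omega D}-1)/(\iota\omega)$. Let

$$\kappa(x)=\frac3{8\pi}\Big(\frac{\sin(x/4)}{x/4}\Big)^4$$

be the Jackson kernel. It is a probability density with a finite first absolute moment, and its Fourier transform $\hat\kappa$ vanishes outside $[-1,1]$.

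**Algorithm 1: Inversion Deconvolution**

*Input:* the set $I$, the signs $(z_{ij})_{i,j\in I}$, and $N$ and $q$.

1. **Draw two samples.** Set $p=n/N$, $p_0=p/2$, $p_1=p/(2-p)$ and $\gamma=(1-p_1)/p_1=2m/n$. Draw two independent Bernoulli subsets of $N$ dummy labels, at rates $p_0$ and $p_1$. Repeat until their union has at most $n$ elements. Map the union into $I$ by a uniform injection, and call the images $J_0$ and $J_1$.

2. **Choose cutoffs.** For $i\in J_1$, set
$$h_i=q+\frac2{p_0}\sum_{j\in J_0}|z_{ij}|,\qquad\Omega_i=\sqrt{\frac L{2\gamma h_i}}.$$
Call $i$ *light* if $\Lambda\ge1$ and $h_i\le qL$, and *heavy* otherwise.

3. **Estimate each contribution.** For heavy $i$, set $\psi_i=\chi_{\widehat D_i}$, where $\widehat D_i=p_1^{-1}\sum_{j\in J_1}z_{ij}$. For light $i$, let $U_i(\omega)$ be the product in (2) with $J=J_1$, and set
$$\psi_i(t)=\frac{\mathbf 1\{|t|\le qL\}}{2\pi}\int e^{-\iota\omega t}\,\hat\kappa(\omega/\Omega_i)\,\frac{U_i(\omega)-1}{\iota\omega}\,d\omega .$$

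4. **Project.** Set $\widehat G=(Np_1)^{-1}\sum_{i\in J_1}\psi_i$. Among distributions on $\{0,\dots,N\}$, return one whose distribution function $\widehat F$ minimizes
$$\int_0^N|1-\widehat F(t)-\widehat G(t)+\widehat G(-t)|\,dt .$$

**Theorem 3.3 (Matching Upper Bound).** *Under (1), Algorithm 1 satisfies $\sup_{\mathcal P(q)}\mathbb E\,W_1(\widehat F,F_{\rm cal})\lesssim\sigma/\sqrt L$. Consequently,*

$$\inf_{\hat s}\sup_{\mathcal P(q)}\mathbb E\operatorname{Gap}(\hat s)\asymp\sqrt{\frac{qm}{n\log\big(e+N^2m/(nq^3)\big)}} .$$

The proof is in Appendix A.5. It assumes no density or smoothness of the scores. Taking $m\ge n$ and $q=\rho N$ gives the rate in the abstract.

**Remark 3.4 (How Far DCR Can Be Improved).** The worst-case gap of DCR exceeds the optimum by a factor of order $\sqrt{NL/q}$. If $q$ is a constant fraction of $N$, no method improves on DCR by more than a constant. If $m\ge n$ and $q$ is at the lower end of (1), the factor has order $\sqrt n$.

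**The phase transition.** The list has about $N/q$ stretches of length $q$. The range of typical scores has about $q/\sigma$ windows of width $\sigma$. Thus $\Lambda$ is the number of stretches per window, and pooling helps only when it is large. For $m\ge n$, this means $\rho\ll n^{-1/3}$. Individual scores enjoy no such gain, as we prove in Appendix A.6.

**Proposition 3.5 (Individual Scores).** *Under (1), with the infimum over all estimators of the calibration scores,*

$$\inf_{\widehat S}\sup_{\mathcal P(q)}\mathbb E\,\frac1n\sum_{i\in I}\big|\widehat S_i-|D_i|\big|\asymp\sigma .$$

**A variant with finite-sample coverage.** Algorithm 1 estimates the oracle thresholds, but carries no coverage guarantee. To obtain one, we apply the proxy-score argument of Fermanian et al. (2025) to inversion counts.

**Algorithm 2: Inversion Envelope**

*Input:* the set $I$, the signs $(z_{ij})_{i,j\in I}$, and $N$ and $\alpha$.

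1. **Count inversions.** Set $p'=(n-1)/(N-1)$, $\gamma'=m/(n-1)$ and $x=\log(4n(n+1))$. For $i\in I$, set $\hat d_i^\pm=\#\{j\in I:z_{ij}=\pm1\}/p'$.

2. **Bound the scores.** Let $\mathcal K_i^\pm=\{a\ge0:|\hat d_i^\pm-a|\le\sqrt{2\gamma'ax}+x/p'\}$. Let $\widetilde S_i$ be the maximum of $|a-a'|$ over $a\in\mathcal K_i^+$ and $a'\in\mathcal K_i^-$, capped at $N$.

3. **Compute the threshold.** Set $k=\lceil(n+1)(1-\alpha)\rceil$. Return the $(k+1)$-th smallest $\widetilde S_i$, or $N$ if $k\ge n$.

**Theorem 3.6 (Coverage and Efficiency).** *Under Assumption 2.1, for every $\alpha\in(0,1)$, the set given by Algorithm 2 covers the absolute rank of each test item with probability at least $1-\alpha$. For every $q\ge0$,*

$$\sup_{\mathcal P(q)}\mathbb E\operatorname{Gap}(\hat s)\lesssim\sigma\sqrt{\log n}+\frac{N\log n}n .$$

*Under (1), this is within a factor $O(\log n)$ of the minimax gap.*

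The proof is in Appendix A.7. Table 1 collects the rates.

*Table 1. Worst-case expected gap divided by $N$, for $m\ge n$, $q=\rho N$ and fixed $\eta>0$.*

| Method | $n^{-1/3}\le\rho\le1$ | $C_0(\log n)/n\le\rho\le n^{-1/3-\eta}$ |
|---|---|---|
| DCR, MDCR | $\Theta(1/\sqrt n)$ | $\Theta(1/\sqrt n)$ |
| Algorithm 2 | $O(\sqrt{\rho\log n/n})$ | $O(\sqrt{\rho\log n/n})$ |
| Algorithm 1 (optimal) | $\Theta(\sqrt{\rho/n})$ | $\Theta_\eta(\sqrt{\rho/(n\log n)})$ |

## 4 Related work

**Conformal prediction for ranks.** The setting is due to Fermanian et al. (2025), and the aim of reconstructing $F_{\rm cal}$ is due to Liao et al. (2026). The efficiency theorem of the latter compares DCR with TCPR and gives no rate relative to the oracle. We do not use their coverage theorems. Lee and Ren (2026) prove a hardness result for a different task, ordering test outcomes with family-wise error control. Isaev et al. (2026) study minimax calibration under covariate shift, where the scores are observed. We know of no earlier minimax rate for the latent score distribution in full ranking.

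**Learning a population of noisy parameters.** The closest statistical precedent is Han et al. (2018). They obtain a $\sqrt{\log n}$ gain for estimating a sorted probability vector. They locate a transition at support size $n^{1/3}$, up to factors $n^{o(1)}$. Vinayak et al. (2019) obtain a similar gain for binomial mixtures, and Durot and Mukherjee (2024) study deconvolution with vanishing noise.

From this literature we borrow pilot localization, unbiased estimation of smooth functions, and moment-matching priors. Those works have independent noise across units, directly or after Poissonization. Here all scores are estimated from the same reference items, so their noise is dependent, and every hard instance must be realized by a permutation.

**Other ingredients.** Band-limited deconvolution is classical (Stefanski and Carroll, 1990). Recovering degrees from sampled subgraphs goes back to Frank (1980); see also Gandikota et al. (2026). Our parity calculation is the XOR lemma for total variation (Sahai and Vadhan, 2003), used within an Assouad-type argument. The weighted-inversion identity in Appendix A.3 is due to Durbin and Stuart (1951).

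## 5 Conclusion

We have determined how accurately relative ranks can recover the distribution that conformal ranking needs for calibration. DCR has the optimal order for coarse models and can be improved by a factor of order $\sqrt{NL/q}$ in general.

Several questions remain. The sharp rate is proved only in the range (1), and Algorithm 1 needs $q$. Among methods with finite-sample coverage, our bounds differ by up to a factor $\log n$. The hard laws are exchangeable but not i.i.d. We have not optimized constants or evaluated the algorithms experimentally.

## A Proofs

### A.1 Preliminaries

We use the following known facts.

- **(F1)** The law $\mathrm{Bin}(N,n/N)$ has median $n$ (Kaas and Buhrman, 1980).
- **(F2)** A hypergeometric variable is distributed as a sum of independent Bernoulli variables (Vatutin and Mikhailov, 1982).
- **(F3)** A sum $Z$ of independent Bernoulli variables, with mean $\mu$ and variance at most $v$, satisfies $\mathbb P(Z\le\mu/2)\le e^{-\mu/8}$ and $\mathbb P(|Z-\mu|>\sqrt{2vx}+x)\le2e^{-x}$ for $x>0$.
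- **(F4)** If the $\xi_j$ are independent with variance $\gamma$, and a complex function $V$ is affine in each $\xi_j$, then $\mathbb E|V-\mathbb EV|^2\le\gamma\sum_j\mathbb E|\partial_jV|^2$.

Facts (F3) and (F4) are the Chernoff, Bernstein and Efron–Stein inequalities (Boucheron et al., 2013).

Since $\Lambda^2=N^2m/(nq^3)$, condition (1) gives $\Lambda\le n$ and $\Lambda\le(N/q)^{3/2}$. Also $m/\min(n,m)\ge N/(2n)$. Hence, under (1),

$$L\le3\log n,\qquad L\le2\log\frac{eN}q,\qquad\frac qL\ge\frac{C_0N}{3\min(n,m)},\qquad\frac\sigma{\sqrt L}\ge\sqrt{\frac{C_0}6}\,\frac Nn . \tag{3}$$

### A.2 Proof of Proposition 2.2

Let $T_1<\dots<T_n$ be the absolute ranks of the calibration items. They form a uniform $n$-subset of $[N]$. Let $T'$ be a copy of $T$, independent of the data. Then $T'_r$ has the law that DCR uses for relative rank $r$.

Couple each imputed score with the true score of the same item. The triangle inequality gives

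$$\mathbb E\,W_1(F_{\rm mix},F_{\rm cal})\le\frac1n\sum_{r=1}^n\mathbb E|T_r-T'_r|=:\Gamma_{n,m}.$$

For a perfect model, all true scores are zero and the imputed scores are $|T'_r-T_r|$, so equality holds. Only the marginal laws of the $T'_r$ enter, so both statements also hold for MDCR.

Next, $\sum_r|T_r-T'_r|=\sum_{t=1}^N|Z_t|$, where $Z_t=\#\{r:T_r\le t\}-\#\{r:T'_r\le t\}$. This is a difference of i.i.d. hypergeometric variables, with variance

$$v_t=\frac{2nm}{N-1}\cdot\frac tN\Big(1-\frac tN\Big)\le\frac{nm}N .$$

The upper bound follows from $\mathbb E|Z_t|\le\sqrt{v_t}$.

At least $N/3$ integers $t$ lie in $[N/4,3N/4]$. For these, $v_t\ge3nm/(8N)\ge1$. By (F2), $\mathbb EZ_t^4\le3v_t^2+v_t\le4v_t^2$. Hölder's inequality then gives $\mathbb E|Z_t|\ge v_t^{3/2}/(\mathbb EZ_t^4)^{1/2}\ge\sqrt{v_t}/2$. Therefore $\Gamma_{n,m}\ge\frac16\sqrt{3/8}\sqrt{Nm/n}\ge\frac1{10}\sqrt{Nm/n}$. ∎

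### A.3 Proof of Proposition 3.1

Permuting the data leaves $\pi$ unchanged and permutes the vector of predicted ranks. By exchangeability, this vector is uniform given $\pi$. This proves the first claim. Exchangeability also gives $\mathbb E\,N^{-1}\sum_iD_i^2=\mathbb ES_1^2$.

Using $\sum_i\pi(i)^2=\sum_ii^2$ and $z_{ji}=-z_{ij}$,

$$\sum_iD_i^2=-2\sum_iiD_i=\sum_{i,j}(j-i)z_{ij}=\sum_{i,j}|j-i|\,|z_{ij}| .$$

For fixed $i$, the nonzero terms come from $d_i^+$ distinct indices above $i$ and $d_i^-$ distinct indices below it. Their sum is at least $\frac12((d_i^+)^2+(d_i^-)^2)\ge d_i^2/4$. This proves the second-moment bound. The first-moment bound follows by Cauchy–Schwarz. ∎

### A.4 Proof of Theorem 3.2

**Step 1: Parameters.** Set

$$\ell=\lceil L\rceil\ge2,\qquad b=\Big\lfloor\frac q{10\ell}\Big\rfloor,\qquad w=\ell b,\qquad\delta=\Big\lfloor\frac1{20}\sqrt{\frac{bm}n}\Big\rfloor .$$

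By (3), for large $C_0$ we have $b\ge q/(20\ell)\ge400\max(m/n,n/m)$. Hence $1\le\delta\le b$ and $\delta\gtrsim\sigma/\sqrt L$. Set also

$$B=\Big\lfloor\frac N{10w}\Big\rfloor\ge1,\qquad M=\min\{B,\lfloor b/\delta\rfloor\},\qquad r=\lfloor B/M\rfloor .$$

Then $M\ell\delta\le w$ and $Mrw\ge Bw/2\ge N/40$. Either $r=1$, or

$$r\le\frac{2B\delta}b\le\frac{N\sqrt{m/n}}{100\,\ell\,b^{3/2}}\le\sqrt\ell\,\Lambda .$$

In both cases, $r\le\sqrt\ell\,e^\ell$.

**Step 2: The hard laws.** Item $i\in[N]$ has feature $i$ and predicted rank $i$. Cut the first $10wB$ items into $B$ consecutive blocks of length $10w$.

Some items will be *marked*. An unmarked item $i$ has label $i$. A marked item $i$ in the block $\{o+1,\dots,o+10w\}$ has label $o+i/(N+1)$. The true order thus moves the marked items to the front of their block, preserving their order. The label of an item reveals only its mark. For any fixed marking, listing the items in uniformly random order gives a law that satisfies Assumption 2.1.

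Form $M$ groups of $r$ blocks each, and leave all other items unmarked. A block of group $g$ contains, from left to right:

1. $w$ unmarked items, called *anchors*;
2. $4w+(g-1)\ell\delta$ marked items;
3. $\ell$ *cells* of $4b$ items each;
4. unmarked items that fill the rest of the block.

These fit because $M\ell\delta\le w$.

We put a prior on the marks in the cells. Draw independent fair bits $\theta_1,\dots,\theta_M$. Independently for each block of group $g$, draw $\beta\in\{0,1\}^\ell$ uniformly subject to $\sum_l\beta_l\equiv\theta_g\pmod2$. Then, independently in each cell $l$, mark a uniform subset of size $2b+\delta\beta_l$.

An anchor is overtaken by every marked item of its block. Its score is therefore

$$u_g+\delta\sum_l\beta_l\in[u_g,u_{g+1}],\qquad\text{where }u_g=6w+(g-1)\ell\delta .$$

A marked item overtakes at most $5w$ items. An unmarked item other than an anchor is overtaken by at most $4w$ items. So all scores are at most $7w\le q$, and only anchors have scores above $5w$.

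**Step 3: Different parities give distant distributions.** Fix $I$, and let $n_g(I)$ count the anchors of group $g$ in $I$. Consider two markings, with parities $\theta,\theta'$ and calibration distribution functions $F,F'$.

On $(u_g,u_{g+1})$, only the anchors of group $g$ contribute to $F-F'$. If $\theta_g\ne\theta'_g$, their scores under the two markings lie in two subsets of $[u_g,u_{g+1}]$ at distance $\delta$. Any matching between these scores moves each by at least $\delta$. Summing over the disjoint intervals gives

$$W_1(F,F')\ge\frac\delta n\sum_gn_g(I)\,\mathbf 1\{\theta_g\ne\theta'_g\}. \tag{4}$$

**Step 4: The parities are hidden.** For a fixed set $J\subset[N]$, let $\epsilon_g(J)$ be the total variation distance between the laws, under $\theta_g=0$ and $\theta_g=1$, of the marks on the group-$g$ items of $J$. It is nondecreasing in $J$ and depends only on which cell items lie in $J$.

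Now let $J$ contain each item independently with probability $p=n/N$. We claim that

$$\mathbb E\,\epsilon_g(J)\le1/8 . \tag{5}$$

The left side is the total variation distance between the two joint laws of $J$ and these marks. Let $P_0,P_1$ be the laws of the sampled items and their marks in one cell with bit $0$ or $1$. By symmetry, the numbers of sampled marked and unmarked items are sufficient. With bit $\beta_l$, they are independent with laws $\mathrm{Bin}(2b+\delta\beta_l,p)$ and $\mathrm{Bin}(2b-\delta\beta_l,p)$.

Let $Z\sim\mathrm{Bin}(k,p)$ and $v=kp(1-p)$. Fourier inversion gives

$$\max_x\mathbb P(Z=x)\le\frac1{2\pi}\int_{-\pi}^{\pi}e^{-2v\sin^2(t/2)}dt\le v^{-1/2}.$$

By unimodality, $\mathrm{TV}(Z,Z+1)=\max_x\mathbb P(Z=x)$. Adding one trial therefore changes the law by at most $pv^{-1/2}=\sqrt{n/(km)}$ in total variation. All trial counts involved are at least $b$, so

$$\mathrm{TV}(P_0,P_1)\le2\delta\sqrt{n/(bm)}\le1/10 .$$

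Under parity $\vartheta$, the cells of one block have joint law $Q_\vartheta=2^{1-\ell}\sum_{\beta:\,\sum_l\beta_l\equiv\vartheta}\bigotimes_lP_{\beta_l}$. Hence

$$Q_0-Q_1=2^{1-\ell}(P_0-P_1)^{\otimes\ell},\qquad \mathrm{TV}(Q_0,Q_1)=\mathrm{TV}(P_0,P_1)^\ell\le10^{-\ell}.$$

The $r$ blocks are independent given $\theta_g$. So $\mathbb E\,\epsilon_g(J)\le r10^{-\ell}\le\sqrt\ell\,(e/10)^\ell\le1/8$, which is (5).

For any nonnegative nondecreasing set function $f$, (F1) gives $\mathbb Ef(J)\ge\mathbb P(|J|\ge n)\,\mathbb Ef(I)\ge\frac12\mathbb Ef(I)$. Apply this to $f=n_g\epsilon_g$. Since $n_g(J)$ and $\epsilon_g(J)$ are independent,

$$\mathbb E[n_g(I)\epsilon_g(I)]\le prw/4,\qquad\text{while}\qquad\mathbb E\,n_g(I)=prw . \tag{6}$$

**Step 5: Conclusion.** Draw a marking from the prior and generate the data. Then draw a second marking independently from the posterior. Given $I$, the groups are independent, and the data reveal only the marks on $I$. Let $\nu_0,\nu_1$ be the mass functions of the observed marks in group $g$ under the two parities. Then

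$$\mathbb P(\theta_g\ne\theta'_g\mid I)=\sum\frac{\nu_0\nu_1}{\nu_0+\nu_1}\ge\frac12\sum\min(\nu_0,\nu_1)=\frac{1-\epsilon_g(I)}2 .$$

The output of any method has the same joint law with either marking. The triangle inequality, (4) and (6) give

$$2\,\mathbb E\operatorname{Gap}(\hat s)\ge\mathbb E\,W_1(F,F')\ge\frac\delta{2n}\cdot M\cdot\frac34prw\ge\frac{3\delta}{320}\gtrsim\frac\sigma{\sqrt L}.$$

The worst-case risk is at least this average. ∎

### A.5 Proof of Theorem 3.3

**Step 1: Reduction to independent samples.** Let $F_{\rm all}$ be the empirical distribution function of all $N$ scores. We have $\mathbb P(S_1\ge t)\le\min(1,q^2/t^2)$ and $\gamma q=2\sigma^2$. Together with $L\le2\log(eN/q)$, this gives

$$\sqrt{\frac\gamma N}\int_0^N\sqrt{\mathbb P(S_1\ge t)}\,dt\le\sqrt2\,\sigma\sqrt{\frac qN}\,\log\frac{eN}q\lesssim\frac\sigma{\sqrt L}. \tag{7}$$

Given $\pi$, the variable $F_{\rm cal}(t)$ has mean $F_{\rm all}(t)$ and variance at most $(\gamma/N)(1-F_{\rm all}(t))$. So (7) bounds $\mathbb E\,W_1(F_{\rm cal},F_{\rm all})$. It remains to bound $\mathbb E\,W_1(\widehat F,F_{\rm all})$.

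By Proposition 3.1, $(J_0,J_1)$ is independent of $\pi$. It has the law of two independent Bernoulli subsets of $[N]$, conditioned on $|J_0\cup J_1|\le n$. Since $(1-p_0)(1-p_1)=1-p$, this event has probability at least $1/2$ by (F1). The loss is a nonnegative function of $(\pi,J_0,J_1)$, so we may drop the conditioning at the cost of a factor 2.

Define $h_i$, $\Omega_i$ and $\psi_i$ for all $i\in[N]$ by the same formulas. Put $\xi_i=\mathbf 1\{i\in J_1\}/p_1$. These variables are independent, with mean 1 and variance $\gamma$. Since $z_{ii}=0$, the function $\psi_i$ does not depend on $\xi_i$. Write $\mathbb E'$ for expectation given $(\pi,J_0)$. By Proposition 3.1 and (3),

$$\mathbb E\,\frac1N\sum_ih_i\le5q,\qquad p_1q\ge L\ge1 . \tag{8}$$

Let $G=N^{-1}\sum_i\chi_{D_i}$. For almost every $t>0$, we have $1-F_{\rm all}(t)=G(t)-G(-t)$. The projection step therefore gives

$$W_1(\widehat F,F_{\rm all})\le\min\{N,\,2\|\widehat G-G\|_1\}.$$

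**Step 2: Pilot failures.** Call $i$ *bad* if $d_i>h_i$. This requires $d_i>q$ and a $\mathrm{Bin}(d_i,p_0)$ count below half its mean. By (F3) and (1), its probability is at most $e^{-pq/16}\le n^{-2}$.

Remove the bad items from the sums defining $\widehat G$ and $G$. This changes $\widehat G$ with probability at most $Np_1n^{-2}\le1/n$. It changes $G$ by at most $N/n^2$ in expected $L^1$ norm. The total cost is $O(N/n)$, which is $O(\sigma/\sqrt L)$ by (3). Let $\mathcal H$ and $\mathcal L$ be the sets of remaining heavy and light items. Both are determined by $(\pi,J_0)$.

**Step 3: Heavy items.** We have $\mathbb E|\mathcal H|/N\le5/L$. For $\Lambda\ge1$, this follows from Markov's inequality and (8). For $\Lambda<1$, it holds because $L<5$.

The heavy part of $\widehat G-G$ is

$$\frac1N\sum_{i\in\mathcal H}\xi_i(\chi_{\widehat D_i}-\chi_{D_i})+\frac1N\sum_{i\in\mathcal H}(\xi_i-1)\chi_{D_i}.$$

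Since $\mathbb E'(\widehat D_i-D_i)^2=\gamma d_i$, the expected $L^1$ norm of the first term is at most

$$\mathbb E\,\frac1N\sum_{i\in\mathcal H}\sqrt{\gamma d_i}\le\sqrt{2\gamma q}\,\sqrt{5/L}\lesssim\frac\sigma{\sqrt L}.$$

At a point $t$, the second term has second moment at most $(\gamma/N)\,\mathbb P(S_1\ge|t|)$. Its expected $L^1$ norm is thus at most twice the left side of (7).

**Step 4: Bias of the light items.** We may now assume $\Lambda\ge1$. For $i\in\mathcal L$, we have $|D_i|\le d_i\le h_i\le qL$, so $\chi_{D_i}$ vanishes outside $[-qL,qL]$. By (2), $\mathbb E'[\xi_i\psi_i]$ is the restriction to this interval of $\chi_{D_i}*\kappa_i$, where $\kappa_i(x)=\Omega_i\kappa(\Omega_ix)$.

Translating $\chi_{D_i}$ by $x$ changes it by at most $2|x|$ in $L^1$. Hence

$$\|\mathbb E'[\xi_i\psi_i]-\chi_{D_i}\|_1\lesssim1/\Omega_i=\sqrt{2\gamma h_i/L}.$$

By (8) and Jensen's inequality, the bias contributes $O(\sigma/\sqrt L)$.

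**Step 5: Fluctuation of the light items.** Before restriction to $[-qL,qL]$, the function $N^{-1}\sum_{i\in\mathcal L}\xi_i\psi_i$ has Fourier transform $V(\omega)/(\iota\omega N)$, where

$$V=\sum_ic_i\xi_i(U_i-1),\qquad c_i=\hat\kappa(\omega/\Omega_i)\,\mathbf 1\{i\in\mathcal L\},\qquad|c_i|\le1 .$$

Since $h_i\ge q$, $V$ vanishes unless $|\omega|\le\sqrt L/(2\sigma)$. Fix such an $\omega$. Then $\gamma\omega^2\le L/(2q)\le p_1$ by (8). Moreover, $c_i\ne0$ implies $\gamma\omega^2d_i\le L/2$.

Write $U_i=\prod_jf_{ij}$, with $f_{ij}=1+\xi_j(e^{\iota\omega z_{ij}}-1)$. Direct expansion gives

$$|f_{ij}|^2=1+\xi_j(\xi_j-1)\,|e^{\iota\omega z_{ij}}-1|^2 .$$

Thus $1\le|f_{ij}|^2\le1+\gamma\omega^2/p_1\le2$ and $\mathbb E'|f_{ij}|^2\le1+\gamma\omega^2|z_{ij}|$. Whenever $c_i\ne0$, it follows that $\mathbb E'|U_i|^2\le e^{\gamma\omega^2d_i}\le e^{L/2}$ and

$$\mathbb E'|U_i-1|^2=|e^{\iota\omega D_i}-1|^2+\mathbb E'|U_i|^2-1\le\omega^2\big(d_i^2+\gamma d_ie^{L/2}\big). \tag{9}$$

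The function $V$ is affine in each $\xi_j$. Let $\mathcal N_j=\{i:z_{ij}\ne0\}$, a set of size $d_j$. Then

$$\partial_jV=c_j(U_j-1)+\sum_{i\in\mathcal N_j}c_i\xi_i(e^{\iota\omega z_{ij}}-1)\prod_{k\ne j}f_{ik}.$$

By $|f_{ij}|\ge1$ and Cauchy–Schwarz, the squared modulus of the last sum is at most

$$\omega^2\Big(\sum_{i\in\mathcal N_j}\xi_i|c_iU_i|\Big)^2\le\omega^2\sum_{i,k\in\mathcal N_j}\xi_i\xi_k|c_iU_i|^2 .$$

For $k\ne i$, a summand has conditional mean $\mathbb E'[\,|c_iU_i|^2\mid k\in J_1]\le2e^{L/2}$, because the conditioning affects only the factor $f_{ik}$. For $k=i$, its conditional mean is at most $e^{L/2}/p_1$. Combining these bounds with (9) and $\gamma\le1/p_1\le q$ gives

$$\mathbb E'|\partial_jV|^2\le2\omega^2e^{L/2}(3d_j^2+2qd_j).$$

Now (F4) and Proposition 3.1 yield

$$\mathbb E|V-\mathbb E'V|^2\lesssim\gamma\omega^2e^{L/2}Nq^2 .$$

Apply Cauchy–Schwarz on $[-qL,qL]$, and then Plancherel's identity:

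$$\Big(\mathbb E\Big\|\frac1N\sum_{i\in\mathcal L}\big(\xi_i\psi_i-\mathbb E'[\xi_i\psi_i]\big)\Big\|_1\Big)^2\lesssim qL\cdot\frac{\sqrt L}\sigma\cdot\frac{\gamma q^2e^{L/2}}N=\frac{2\sigma^2L^{3/2}e^{L/2}}\Lambda .$$

Since $\Lambda\ge1$, we have $e^L=e+\Lambda\le4\Lambda$. The right side is therefore at most $8\sigma^2L^{3/2}e^{-L/2}\lesssim\sigma^2/L$.

Adding the bounds from Steps 1–5 proves the upper bound. The minimax statement follows from Theorem 3.2 and $\log(e+\Lambda^2)\asymp L$. ∎

### A.6 Proof of Proposition 3.5

For the upper bound, use the notation of Algorithm 2. Given $\pi$ and $i\in I$, the count $p'\hat d_i^\pm$ is hypergeometric. Its mean is $p'd_i^\pm$ and its variance is at most $p'(1-p')d_i^\pm$. Hence

$$\mathbb E[\hat d_i^\pm\mid\pi,i\in I]=d_i^\pm,\qquad\operatorname{Var}(\hat d_i^\pm\mid\pi,i\in I)\le\gamma'd_i^\pm . \tag{10}$$

The estimator $\widehat S_i=|\hat d_i^+-\hat d_i^-|$ has conditional mean absolute error at most $\sqrt{2\gamma'd_i}$. Proposition 3.1 bounds the average by $O(\sigma)$.

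For the lower bound, repeat the construction of Appendix A.4 with $\ell=1$, so that $\delta\asymp\sigma$. Make each block its own group, so that $M=B$ and $r=1$. Give every block exactly $4w$ marked items outside its cell.

Step 4 then gives $\mathbb E\,\epsilon_g(J)\le1/10$, so (6) holds. When $\theta_g\ne\theta'_g$, the score of each anchor of block $g$ differs by $\delta$ between the two markings. Thus the right side of (4) is a lower bound on the mean absolute difference between the two calibration score vectors. Step 5, applied to this distance, gives risk at least $3\delta/640$. ∎

### A.7 Proof of Theorem 3.6

Let $\mathcal E$ be the event that $d_i^+\in\mathcal K_i^+$ and $d_i^-\in\mathcal K_i^-$ for all $i\in I$. By (F2), (F3), (10) and a union bound,

$$\mathbb P(\mathcal E^c)\le4ne^{-x}=\frac1{n+1}.$$

On $\mathcal E$, we have $\widetilde S_i\ge|D_i|$ for all $i\in I$.

If $k\ge n$, the prediction set is $[N]$. Otherwise, exchangeability implies that a test score is at most the $(k+1)$-th smallest calibration score with probability at least $(k+1)/(n+1)$. Subtracting $\mathbb P(\mathcal E^c)$ leaves coverage at least $k/(n+1)\ge1-\alpha$.

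For the gap, work on $\mathcal E$ and take $a\in\mathcal K_i^\pm$. Put $y=|a-d_i^\pm|$. Since $\sqrt a\le\sqrt{d_i}+\sqrt y$,

$$y\le\sqrt{2\gamma'x}\,\big(2\sqrt{d_i}+\sqrt y\big)+2x/p' .$$

As $\gamma'\le1/p'$, this implies $y\lesssim\sqrt{\gamma'd_ix}+x/p'$. The same bound therefore holds for $\widetilde S_i-|D_i|$.

Average over $i\in I$ and apply Proposition 3.1. The contribution of $\mathcal E$ to the expected Wasserstein distance between the proxy scores and the true scores is $O(\sigma\sqrt{\log n}+N(\log n)/n)$. The event $\mathcal E^c$ adds at most $N/(n+1)$. The index $k+1$ exceeds $\lceil n(1-\alpha)\rceil$ by at most 2, which adds at most $2N/n$ to the gap.

Finally, (1) gives $\sigma\gtrsim N\sqrt{\log n}/n$, so the bound is $O(\sigma\sqrt{\log n})$ in that range. Its ratio to $\sigma/\sqrt L$ is $O(\sqrt{L\log n})$, which is $O(\log n)$ by (3). ∎
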